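\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}.}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\done}{\hspace*{\fill}$\nabla$}

\begin{document}

\title{{\bf Adaptive Tracking of an Unknown Reference System:
Destabilizing Parameter Limits under Rich Inputs, and a Remedy}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tao's four adaptive controllers make an unknown minimum phase plant of
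relative degree $n^*$ track an unknown reference system. In traditional
model reference adaptive control, a rich input also brings the controller
parameters to their nominal values. This paper shows that this guarantee
is lost in all four designs, for every admissible pair of minimal
single-input single-output systems. No bounded reference motion makes the
regressor persistently exciting. Under rich inputs the estimate converges
to a point of an affine set on which at least $n^*$ closed-loop poles are
arbitrary. Under a condition on the design filter which holds whenever its
poles are real, and for all adaptation gains, there are arbitrarily rich
inputs and an open set of initial states for which the tracking error
decays exponentially while the estimate converges to a {\it destabilizing}
controller. For every rich multisine motion, an arbitrarily small
sinusoidal disturbance moves the estimate by a fixed distance (for odd
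$n^*$, one scaling of the gain is excluded). Splitting the estimation
error in two, with no additional filters or parameters, retains asymptotic
tracking. It also restores exponential parameter convergence and
robustness to small disturbances once the reference output has $2n$
spectral lines, $n$ being the order of the systems.
\end{abstract}

\noindent{\bf Keywords}: Adaptive control, destabilizing limit, parameter
convergence, parameter drift, persistent excitation, unknown reference
system.

\section{Problem Description}
Let the plant (the follower) and the reference system (the leader) be
\begin{align}
\dot{x} &= A x + b (u + d), & y &= c x, \label{plant}\\
\dot{x}_m &= A_m x_m + b_m u_m, & y_m &= c_m x_m. \label{leader}
\end{align}
Both have order $n$, a scalar input, a scalar output and unknown
parameters. The disturbance $d$ is zero unless stated otherwise. Tao
\cite{t24a} gave four adaptive controllers which use $u_m$, together with
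$y_m$ or $x_m$, to keep all signals bounded and drive $e = y - y_m$ to
zero. We ask what these controllers learn.

\head{The traditional parameter convergence problem} In model reference
adaptive control (MRAC) with a known reference model, an input with $2n$
spectral lines makes the regressor persistently exciting (PE), and the
controller parameters converge to their nominal values \cite{bs83},
\cite{bs86}. The learned controller then stabilizes the plant by itself.
Exponential convergence is also the usual source of robustness to small
disturbances \cite{a86}, \cite{sb89}.

\head{The current parameter convergence problem} Suppose that the leader
is unknown and its input is as rich as we wish. Do the estimates converge?
Does their limit stabilize the plant, at least for almost all initial
states? Do small disturbances have a small effect on them?

The difficulty is that the regressor now contains both $y$ and $y_m$.
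Adding a multiple of $e$ to the control law changes the closed-loop poles,
but changes no signal once tracking is exact. One might hope that an
unstable loop would always reveal itself through $e$ and be corrected. We
show that it need not, because the adaptive law can itself act as a
stabilizing compensator.

\section{Technical Background}
This section recalls the schemes of \cite{t24a}, fixes the assumptions,
and relates our results to earlier work.

\head{Assumptions} Write the transfer functions of (\ref{plant}) and
(\ref{leader}) as $k_p Z(s)/P(s)$ and $N_m(s)/D_m(s)$, where $Z$, $P$,
$D_m$ are monic and $\deg Z = n - n^*$. A polynomial is called stable if
its roots have negative real parts. The following assumptions hold
throughout.

\begin{description}
\item[Assumption (A1):] $(A,b,c)$ is minimal, $Z$ is stable, and $n^*$ and
$\sigma = {\rm sign}[k_p]$ are known.
\item[Assumption (A2):] $(A_m,b_m,c_m)$ is minimal and $\deg N_m \le n -
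n^*$. The {\it leader motion} $(x_m,u_m)$ is bounded, with $u_m$ piecewise
continuous.
\end{description}
These are the assumptions of \cite{t24a}, with minimality added to exclude
the familiar ambiguity caused by pole-zero cancellations.

\head{Adaptive control schemes} Choose monic stable polynomials $\Lambda$
and $\Lambda_e$ of degree $n-1$, and a stable polynomial $P_m(s) = s^{n^*}
+ p_{n^*-1}s^{n^*-1} + \cdots + p_0$. Put $W_m = 1/P_m$ and $a(s) =
[1,s,\ldots,s^{n-2}]^T$. The control law is
\beq
u = \theta^T \omega = \theta_p^T \omega_p + \theta_r^T \omega_r .
\label{u}
\eeq
The four designs correspond to the choices
\begin{align*}
\omega_p &= x &\text{or}\qquad
\omega_p &= \Big(\frac{a}{\Lambda}[u],\, \frac{a}{\Lambda}[y],\, y\Big),\\
\omega_r &= (x_m,u_m) &\text{or}\qquad
\omega_r &= \Big(\frac{a}{\Lambda_e}[u_m],\, \frac{a}{\Lambda_e}[y_m],\,
y_m,\, u_m\Big).
\end{align*}
To treat them together, we set $\Lambda_p = 1$ or $\Lambda$, and
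$\Lambda_r = 1$ or $\Lambda_e$, respectively. The dimensions of
$\omega_p$, $\omega_r$ and $\omega$ are
\[
n_p = n + \deg\Lambda_p,\qquad n_r = n+1+\deg\Lambda_r,\qquad
n_\theta = n_p+n_r.
\]
With $\zeta = (\zeta_p,\zeta_r) = W_m[\omega]$, $\bar u = W_m[u]$ and
\[
\xi = \theta^T\zeta - \bar u,\qquad \epsilon = e + \rho\xi,\qquad
m^2 = 1 + \zeta^T\zeta + \xi^2,
\]
the adaptive law of \cite{t24a} is
\beq
\dot\theta = -\frac{\sigma\Gamma\zeta\epsilon}{m^2},\qquad
\dot\rho = -\frac{\gamma\xi\epsilon}{m^2},\qquad
\Gamma = \Gamma^T > 0,\quad \gamma > 0,
\label{law}
\eeq
where $\rho$ estimates $\rho^* = k_p$. The leader motion is a given
signal. An {\it initial state} consists of the initial values of $x$, the
filter states, $\theta$ and $\rho$. The symbols $C$, $c_0$ and $a_0$
denote positive constants which may change from line to line.

\head{Excitation} A signal $v$ has a {\it spectral line} at a real
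frequency $\Omega$ if $T^{-1}\int_t^{t+T} v(\tau)e^{-j\Omega\tau}d\tau$
has a nonzero limit as $T \to \infty$, uniformly in $t$. A bounded vector
or matrix signal $\psi$ is {\it PE on a subspace} $S$ if, for some $T_0$,
\[
\int_t^{t+T_0} |\psi^T(\tau) v|^2 d\tau \ge c_0|v|^2
\quad\text{for all } v \in S,\ t \ge 0.
\]
If $\psi$ is piecewise continuous and PE on the whole space, then $\dot v
= -\psi\psi^T v$ is uniformly exponentially stable \cite{a77}.

\head{Contributions of this paper} We determine the parameter directions
which no leader motion can excite, and prove convergence of the estimates
under rich motions (Theorem \ref{T1}). We show that destabilizing limits
can attract open sets of initial states although the motion is rich
(Theorem \ref{T2}). This causes bursts without any disturbance (Corollary
\ref{C1}). We show that rich multisine motions do not prevent parameter
drift (Theorem \ref{T3}). Finally, we give an adaptive law for the same
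controller which recovers the traditional guarantees (Theorem \ref{T4}).

\head{Paper organization} Section 3 describes the parameters which give
exact tracking. Section 4 studies the dynamics near them. Section 5
presents the new adaptive law, and Section 6 works out two examples.

\head{Literature review} The schemes of \cite{t24a} were extended to
discrete-time, multivariable and nonlinear systems in \cite{t24b}. To our
knowledge, their parameter convergence has not been analyzed. For
traditional MRAC, see \cite{bs83}, \cite{bs86}, \cite{sb89}, and see
\cite{jalg18} for the dependence of the convergence rate on the initial
state. Bursting without excitation and gain growth under disturbances are
classical \cite{a85}, \cite{rvas85}. An adaptive gain on $e$, alongside
gains on $x_m$ and $u_m$, appears explicitly in simple adaptive control,
where its tendency to drift is well known \cite{kbs98}.

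Whether an adaptive stabilizer converges to a stabilizing controller was
studied by Krsti\'c \cite{k96}, and Townley \cite{t99} gave an example
with a generically destabilizing limit. These are the closest precedents
of Theorem \ref{T2}. They concern regulation, where there is no
excitation. Theorem \ref{T2} applies to every linear plant satisfying
(A1), under rich inputs.

Ghadieh and Broucke \cite{gb26} analyze a similar structured loss of PE in
adaptive observers, caused by overestimating the plant order. Here both
orders are exact. The law of Section 5 uses prediction errors, as do
input-error MRAC \cite{sb89} and combined direct and indirect MRAC
\cite{dn89}. A composite law for a vehicle with an uncertain predecessor
is given in \cite{w26}. Our proofs use Morse's detectability argument
\cite{m90} and the averaging method \cite{a86}.

\section{Matching Parameters and Convergence}

\subsection{Polynomial Parametrization}
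By controllability, there are scalar signals $f$ and $f_m$ such that
\[
u = P[f],\quad y = k_pZ[f],\qquad u_m = D_m[f_m],\quad y_m = N_m[f_m].
\]
The states $x$ and $x_m$ are invertible linear functions of $f$ and $f_m$,
respectively, and their first $n-1$ derivatives. Up to filter transients,
\[
\theta_p^T\omega_p = \frac{X_\theta}{\Lambda_p}[f],\qquad
\theta_r^T\omega_r = \frac{Y_\theta}{\Lambda_r}[f_m]
\]
for constant $\theta$, with $\deg X_\theta < n_p$ and $\deg Y_\theta <
n_r$.

The linear maps $\theta_p \mapsto X_\theta$ and $\theta_r \mapsto
Y_\theta$ are bijections onto these spaces of polynomials. This is clear
when states are measured. Otherwise $X_\theta = Q_1P + Q_2k_pZ$, where
$\theta_p$ parametrizes $Q_1$ and $Q_2$, and $\deg Q_2 < n$. Since $P$ and
$Z$ are coprime, $X_\theta = 0$ forces $Q_1 = Q_2 = 0$, and the dimensions
agree. The same argument applies to $Y_\theta$.

For constant $\theta$, the closed-loop poles other than filter poles are
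the roots of the monic polynomial
\[
F_\theta = \Lambda_pP - X_\theta .
\]
We call $\theta$ {\it destabilizing} if $F_\theta$ has a root with
positive real part. Let $\Delta$ be the monic greatest common divisor of
$Z\Lambda_p$ and $N_m\Lambda_r$, which is stable, and put
\beq
n_0 = n^* + \deg\Delta,\qquad
E_\theta = \frac{k_pZ\Lambda_pY_\theta - N_m\Lambda_rF_\theta}{\Delta}.
\label{E}
\eeq
Then $\deg E_\theta < n_\theta - n_0$. The closed loop has the transfer
function of the leader exactly when $\theta$ belongs to the {\it matching
set}
\[
\cM = \{\theta : E_\theta = 0\}.
\]
The nominal parameter $\theta^*$ of \cite{t24a} is the point with
$F_{\theta^*} = Z\Lambda_pP_m$ and $Y_{\theta^*} = N_m\Lambda_rP_m/k_p$.
We write $\tilde\theta = \theta-\theta^*$, $\tilde\rho = \rho-\rho^*$ and
$\cN = \cM - \theta^*$. We decompose every parameter vector uniquely as
\beq
\theta = \bar\theta + \delta,\qquad \bar\theta \in \cM,\qquad
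\delta \in \cS := \Gamma\cN^\perp .
\label{dec}
\eeq
A leader motion is called {\it rich} if $f_m$ has at least $n_\theta -
n_0$ spectral lines.

\head{Ideal signals} Let $\phi$ be a solution of
\beq
k_pZ\Lambda_p\Lambda_rP_m[\phi] = f_m,
\label{phi}
\eeq
taken in steady state when $f_m$ is a sum of sinusoids. Setting $f =
N_m\Lambda_p\Lambda_rP_m[\phi]$ gives a bounded solution of the plant and
filter equations with $y = y_m$, in which every signal is a polynomial in
$s$ applied to $\phi$. We mark these signals by a superscript $0$. They
satisfy
\beq
\theta^T\zeta^0 - \bar u^0 = \tilde\theta^T\zeta^0 = \Delta E_\theta[\phi],
\qquad \omega^0 = P_m[\zeta^0],\qquad u^0 = \theta^{*T}\omega^0 .
\label{ideal}
\eeq
In particular, $\zeta^0(t)$ and $\omega^0(t)$ lie in $\cN^\perp$.

\head{Error equations} Let $z$ be the deviation of the plant and filter
states from the ideal ones. By (\ref{ideal}),
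\beq
\dot z = A_\theta z + b_0\,\tilde\theta^T\omega^0 + b_d d,\qquad
\epsilon = c_{\theta,\rho}z + \rho\,\tilde\theta^T\zeta^0 .
\label{z}
\eeq
Here $A_\theta$ is the closed-loop matrix for constant $\theta$, and
\begin{align}
c_{\theta,\rho}z &= e + \rho\big(\theta^T(\zeta-\zeta^0) -
(\bar u-\bar u^0)\big), \nonumber\\
\det(sI-A_\theta) &= F_\theta\Lambda_p\Lambda_r^2P_m^{n_\theta+1}.
\label{det}
\end{align}
For $d = 0$, the signals
\beq
\eta_p = y + \rho^*(\theta_p^{*T}\zeta_p - \bar u),\qquad
\eta_r = -y_m + \rho^*\theta_r^{*T}\zeta_r
\label{eta}
\eeq
satisfy $\Lambda_pP_m[\eta_p] = 0$ and $\Lambda_rP_m[\eta_r] = 0$. They
are linear functions of $z$, and they decay exponentially for every input
$u$. With $\eta = \eta_p+\eta_r$, we have $\epsilon =
\rho^*\tilde\theta^T\zeta + \tilde\rho\xi + \eta$. Hence, as in
\cite{t24a},
\beq
V = |\rho^*|\tilde\theta^T\Gamma^{-1}\tilde\theta + \gamma^{-1}\tilde\rho^2
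\label{V}
\eeq
satisfies $\dot V \le (\eta^2-\epsilon^2)/m^2$ along (\ref{law}), and
\beq
\theta,\ \rho \in L^\infty,\qquad
\epsilon/m,\ \dot\theta,\ \dot\rho \in L^2 .
\label{prop}
\eeq

\subsection{Closed-loop System Properties}
For the law (\ref{law}), boundedness and tracking are proved in
\cite{t24a}. We include a short proof because we need them for a second
law as well.

\begin{lem}\label{L1}
Let $d=0$, and let an adaptive law ensure (\ref{prop}) on the interval of
existence. Then all signals are bounded, $e(t) \to 0$, and $e$, $\xi$,
$\zeta-\zeta^0$, $\bar u-\bar u^0$ belong to $L^2$.
\end{lem}
\pf The pair $(c_{\theta,\rho},A_\theta)$ is detectable for every
$(\theta,\rho)$. Indeed, a free mode $z_0e^{\lambda t}$ with ${\rm
Re}\,\lambda \ge 0$ is a motion of the loop with the leader at rest. It
has $\xi = 0$ because $\theta$ is constant. If also $\epsilon = 0$, then
$y = 0$, and $Z(\lambda) \ne 0$ gives $f = 0$ and $z_0 = 0$.

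The inverse of the stabilizing solution of the filter Riccati equation is
therefore a smooth matrix function $Q(\theta,\rho) > 0$ with
\[
QA_\theta + A_\theta^TQ = c_{\theta,\rho}^Tc_{\theta,\rho} - Q^2.
\]
Since $m \le C(1+|z|)$, it follows from (\ref{z}) that $U = z^TQz$
satisfies
\[
\dot U \le -a_0U + C + C\big(\epsilon^2/m^2 + |\dot\theta|^2 +
\dot\rho^2\big)(1+U).
\]
By (\ref{prop}) and Gronwall's inequality, $z$ is bounded.

By the swapping lemma \cite{sb89}, $\xi$ is the output of a stable filter
driven by a bounded matrix times $\dot\theta$. So $\xi$ and $e =
\epsilon-\rho\xi$ are in $L^2$, and $e \to 0$ because $\dot e$ is bounded.
Finally, $k_pZ[f-f^0] = e$. Up to decaying terms, the components of
$\zeta_p-\zeta_p^0$ and $\bar u-\bar u^0$ are thus obtained from $e$
through the proper stable filters $X/(k_pZ\Lambda_pP_m)$, with $\deg X <
n_p$, and $P/(k_pZP_m)$. The signal $\zeta_r-\zeta_r^0$ decays
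exponentially. \done

\begin{lem}\label{L2}
Let $\psi$ be a vector of ideal signals, $S$ a subspace, and
$\Omega_1,\ldots,\Omega_k$ spectral lines of $\phi$. Suppose that for each
nonzero $v \in S$ we have $v^T\psi = Q_v[\phi]$, where the polynomial
$Q_v$ is nonzero at some $j\Omega_i$. Then $\psi$ is PE on $S$. If,
moreover, $v(t) \in S$, $\dot v \in L^2$ and $v^T\psi \in L^2$, then $v(t)
\to 0$.
\end{lem}
\pf Integration by parts shows that the amplitude of $Q[\phi]$ at $\Omega$
is $Q(j\Omega)$ times that of $\phi$. As in \cite{bs83}, PE follows from
\[
\frac1T\int_t^{t+T}(v^T\psi)^2d\tau \ge \max_i\Big|\frac1T\int_t^{t+T}
v^T\psi\, e^{-j\Omega_i\tau}d\tau\Big|^2 .
\]
PE then gives $|v(t)|^2 \le C\int_t^{t+T_0}\big((v^T\psi)^2 + |\dot
v|^2\big)d\tau$, which tends to zero. \done

\medskip
The same integration by parts shows that $f_m$ and $\phi$ have the same
spectral lines. The lines of $y_m$ are those at which $N_m(j\Omega) \ne
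0$.

\begin{thm}\label{T1}
For each of the four designs with the law (\ref{law}):

(i) $\cM$ is an affine set of dimension $n_0 \ge n^*$. The relation
\beq
F_\theta = \frac{Z\Lambda_p}{\Delta}\,R
\label{R}
\eeq
is a bijection between $\cM$ and the monic real polynomials $R$ of degree
$n_0$.

(ii) For every leader motion, every initial state and every $\nu \in \cN$,
we have $\nu^T\zeta \in L^2$. Thus $\zeta$ is never PE on the whole space.

(iii) If the motion is rich, then $(\theta,\rho)$ converges to a point of
$\cM \times \mathbb{R}$. Every such point is the limit for some initial
state.
\end{thm}
\pf (i) The polynomials $Z\Lambda_p/\Delta$ and $N_m\Lambda_r/\Delta$ are
coprime. So $E_\theta = 0$ holds exactly when (\ref{R}) holds and
$Y_\theta = N_m\Lambda_rR/(k_p\Delta)$. By (A2), this $Y_\theta$ has
degree less than $n_r$ for every monic $R$ of degree $n_0$.

(ii) We have $\nu^T\zeta = \nu^T(\zeta-\zeta^0)$, and Lemma \ref{L1}
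applies.

(iii) Since $\Gamma\zeta^0 \in \cS$, the law (\ref{law}) gives
\beq
|\dot{\bar\theta}| \le C|\zeta-\zeta^0||\epsilon|,\qquad
|\dot\rho| \le C|\xi||\epsilon| .
\label{quad}
\eeq
Both right-hand sides are integrable, so $\bar\theta$ and $\rho$ converge.
Next, $\rho^*\tilde\theta^T\zeta = \epsilon-\eta-\tilde\rho\xi$ is in
$L^2$, and hence so is $\delta^T\zeta^0 = \tilde\theta^T\zeta^0$. For
nonzero $v \in \cS$, the polynomial $E_{\theta^*+v}$ is nonzero and has
degree less than $n_\theta-n_0$. By (\ref{ideal}) and Lemma \ref{L2},
$\zeta^0$ is PE on $\cS$ and $\delta \to 0$. Lastly, $z = 0$ with any
constant $(\theta,\rho) \in \cM\times\mathbb{R}$ is a solution. \done

\section{Destabilizing Limits and Parameter Drift}
Theorem \ref{T1} leaves open the possibility that destabilizing limits
occur only for exceptional initial states. We now examine the dynamics
near $\cM$.

\subsection{Local Error System}
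Put $q = (\bar\theta,\rho)$, $w = (z,\delta)$ and
\[
\mu = \frac{1}{1+|\zeta^0|^2},\qquad g = \mu\,\zeta^{0T}\Gamma\zeta^0 .
\]
By (\ref{law}), (\ref{z}) and (\ref{quad}), uniformly in $t$ and for
bounded $q$,
\beq
\dot w = \cA(t,q)w + (b_d,0)d + O(|w|^2),\qquad \dot q = O(|w|^2).
\label{local}
\eeq
The linear part $\dot w = \cA(t,q)w$ is
\beq
\dot z = A_{\bar\theta}z + b_0\,\omega^{0T}\delta,\qquad
\dot\delta = -\sigma\mu\Gamma\zeta^0\epsilon,\qquad
\epsilon = c_qz + \rho\,\zeta^{0T}\delta .
\label{lin}
\eeq
A signal added to $u = \bar\theta^T\omega$ reaches $e$ through
$k_pZ\Lambda_p/F_{\bar\theta}$, and reaches $\bar\theta^T\zeta-\bar u$
through $-W_m$. With $R$ as in (\ref{R}), this gives
\beq
H(s) := c_q(sI-A_{\bar\theta})^{-1}b_0 = \frac{k_p\Delta}{R} -
\frac{\rho}{P_m}.
\label{H}
\eeq

We call $q$ {\it attracting}, for a given motion, if (\ref{lin}) is
uniformly exponentially stable. This property survives small changes of
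$q$ and uniformly small changes of $(x_m,u_m)$. For a rich motion, $q^* =
(\theta^*,\rho^*)$ is attracting. Indeed, $A_{\theta^*}$ is stable and $H
= 0$, so $c_{q^*}z$ decays independently of $\delta$. Then $\delta$ decays
because $\zeta^0$ is PE on $\cS$, and so does $z$.

The following is a standard estimate of Lyapunov--Malkin type.

\begin{lem}\label{L3}
Let $q_0$ be attracting and $d = 0$. If $(w(0),q(0))$ is close enough to
$(0,q_0)$, then $q(t)$ converges, and
\[
|w(t)| \le Ce^{-a_0t}|w(0)|,\qquad |q(t)-q(0)| \le C|w(0)|^2.
\]
\end{lem}
\pf Near $(0,q_0)$ we have $\dot w = \cA(t,q_0)w + O(|q-q_0|+|w|)|w|$.
This gives the first bound while the solution stays in a small
neighborhood. Integrating $\dot q = O(|w|^2)$ gives the second. Together
they keep the solution in the neighborhood, and $\dot q$ is integrable.
\done

\subsection{Destabilizing Limits}

\begin{thm}\label{T2}
Consider any of the four designs with the law (\ref{law}) and any $\gamma
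> 0$.

(i) Suppose that
\beq
2P_m'(0)^2 > P_m(0)P_m''(0),
\label{cond}
\eeq
as is the case when all roots of $P_m$ are real. For every $\Gamma > 0$
there are a periodic rich motion and an attracting point
$(\bar\theta,\rho^*)$ such that $F_{\bar\theta}$ has one positive root and
its other roots have negative real parts.

(ii) Let $P_m$ be any stable polynomial of degree $n^*$, and $R_0$ any
monic real polynomial of degree $1+\deg\Delta$. There is $g_0$ such that,
for every $\Gamma > g_0I$, some periodic rich motion has an attracting
point $(\bar\theta,\rho)$ with $R_0$ dividing $F_{\bar\theta}$. If $n^* =
1$, then $\bar\theta$ can be any prescribed point of $\cM$.

In both cases the motion can be given arbitrarily many spectral lines, and
the point remains attracting for all motions uniformly close to it.
\end{thm}
\pf We first reduce the case of a constant motion to a polynomial, then
make this polynomial stable, and finally add excitation.

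\head{Constant motion} Let $f_m = f_0 \ne 0$ be constant. Then $\zeta^0 =
\zeta_0$ is constant and proportional to $f_0$, and $\omega^0 =
p_0\zeta_0$. Also $\zeta_0 \ne 0$, since $D_m(0)$ and $N_m(0)$ are not
both zero. By choosing $f_0$, we can give $g$ any value in
$(0,\lambda_{\min}(\Gamma))$. With $\vartheta = \zeta_0^T\delta$, the
system (\ref{lin}) contains the subsystem
\beq
\dot z = A_{\bar\theta}z + b_0p_0\vartheta,\qquad
\dot\vartheta = -\sigma g(c_qz+\rho\vartheta).
\label{fast}
\eeq
Its matrix $A_f$ has the characteristic polynomial
$\det(sI-A_{\bar\theta})\big(s+\sigma g(\rho+p_0H)\big)$. By (\ref{det})
and (\ref{H}), this is a stable polynomial times
\beq
\chi = R\,\big(sP_m + h(P_m-p_0)\big) + \kappa\Delta P_m,\qquad
h = \sigma\rho g,\quad \kappa = |k_p|gp_0 .
\label{chi}
\eeq

\head{Choice of $R$ in case (i)} Take $\rho = \rho^*$, so that $h =
|k_p|g$ and $\kappa = hp_0$. Fix $g < \lambda_{\min}(\Gamma)$ so small
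that $B = P_m + h(P_m-p_0)/s$ is stable. Let $R =
\Delta(s-\lambda)(s+L)^{n^*-1}$. By continuity in $\lambda$, it suffices
to make $\chi$ stable at $\lambda = 0$, where
\[
\chi/\Delta = s^2(s+L)^{n^*-1}B + hp_0P_m .
\]
For $n^* = 1$ this is $s^3 + (p_0+h)s^2 + hp_0s + hp_0^2$, which is stable
because $(p_0+h)hp_0 > hp_0^2$.

For $n^* \ge 2$, let $L \to \infty$. The substitution $s = L\varsigma$
shows that $n^*-1$ roots are $-L(1+o(1))$. Division by $L^{n^*-1}$ shows
that $n^*$ roots tend to those of $B$, and that two tend to zero. Write
\[
p_0/P_m = 1-\tau_1s+\tau_2s^2+O(s^3).
\]
Then $\tau_1 > 0$, and (\ref{cond}) says that $\tau_2 > 0$. Since $B/P_m =
1+h\tau_1-h\tau_2s+O(s^2)$, the two small roots satisfy $s^2 =
-\varepsilon(1+\beta s+O(s^2))$, where
\[
\varepsilon = \frac{hp_0L^{1-n^*}}{1+h\tau_1},\qquad
\beta = \frac{h\tau_2}{1+h\tau_1} - \frac{n^*-1}{L}.
\]
They equal $\pm j\sqrt\varepsilon - \varepsilon\beta/2 +
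O(\varepsilon^{3/2})$. As $\beta$ has a positive limit, $\chi$ is stable
for large $L$.

\head{Choice of $R$ in case (ii)} Let $\Sigma(Q)$ denote the sum of the
roots of a polynomial $Q$. Fix $h > \max\{0,\Sigma(R_0)-\Sigma(\Delta)\}$
and consider
\[
\chi_0 = R_0\big(sP_m+h(P_m-p_0)\big) + \kappa_0\Delta P_m .
\]
The degrees of the two terms differ by two, so $\Sigma(\chi_0) =
\Sigma(R_0)+\Sigma(P_m)-h$. As $\kappa_0 \to \infty$, all roots but two
tend to those of $\Delta P_m$. The sum of the remaining two tends to
$\Sigma(R_0)-\Sigma(\Delta)-h < 0$. Their product is $\kappa_0(1+o(1))$,
because $\chi_0(0) = \kappa_0\Delta(0)p_0$. Thus $\chi_0$ is stable for
some large $\kappa_0$, which we fix.

Now take $R = R_0(s+L)^{n^*-1}$ and $\kappa = \kappa_0L^{n^*-1}$. As $L
\to \infty$, $n^*-1$ roots of $\chi$ are $-L(1+o(1))$, and the others tend
to those of $\chi_0$. Fix $L$ so that $\chi$ is stable. The required $h$
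and $\kappa$ are obtained with $g = g_0 := \kappa/(|k_p|p_0)$ and $\rho =
\sigma h/g_0$. If $n^* = 1$, then $R = R_0$ is arbitrary.

\head{Adding excitation} In both cases $A_f$ is now stable. The transfer
function
\[
T(s) = \frac{k_p\,s\,\Delta P_m^2}{\chi}
\]
satisfies $T(\infty) = k_p$. Choose $\Omega > 0$ so that $\sigma{\rm
Re}\,T(j\Omega') > 0$ and $R(j\Omega') \ne 0$ for all $\Omega' \ge
\Omega$. For any $K \ge n_\theta$, let
\[
f_m = f_0 + \alpha\sum_{k=1}^K\cos k\Omega t,\qquad \alpha > 0 .
\]
Then $\zeta^0 = \zeta_0+\alpha\zeta_1$, $\omega^0 = p_0\zeta_0+\alpha
P_m[\zeta_1]$ and $\mu = \mu_0+O(\alpha)$. The signal $\zeta_1$ is
periodic, and it is PE on $\cS$ by Lemma \ref{L2}. Write
\[
\delta = \frac{\Gamma\zeta_0}{\zeta_0^T\Gamma\zeta_0}\vartheta + \delta_1,
\qquad \zeta_0^T\delta_1 = 0,\qquad (z,\vartheta) = \alpha\hat z .
\]
The projection $\Pi : \delta \mapsto \delta_1$ is orthogonal for the inner
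product defined by $\Gamma^{-1}$. With $c_f = [c_q,\rho]$, the system
(\ref{lin}) becomes
\begin{align*}
\dot{\hat z} &= A_f\hat z + B_f(t)\delta_1 +
O(\alpha)(|\hat z|+|\delta_1|),\\
\dot\delta_1 &= -\alpha^2\sigma\mu_0\Pi\Gamma\zeta_1\hat\epsilon +
O(\alpha^3)(|\hat z|+|\delta_1|),\qquad
\hat\epsilon = c_f\hat z + \rho\zeta_1^T\delta_1,
\end{align*}
where $B_fv = (b_0P_m[\zeta_1]^Tv,\ -\sigma g\rho\,\zeta_1^Tv)$, and $g$
keeps its value at $\alpha = 0$.

Let $\Theta(t)$ be the periodic solution of $\dot\Theta = A_f\Theta+B_f$.
For constant $\delta_1 = v$ and $\hat z = \Theta v$, with last component
$\hat\vartheta$, the steady-state relations are
\[
\hat\epsilon = (\rho+p_0H)[\hat\vartheta] + (\rho+HP_m)[\zeta_1^Tv],
\qquad s[\hat\vartheta] = -\sigma g\hat\epsilon .
\]
Since $\rho+HP_m = k_p\Delta P_m/R$, they give $\hat\epsilon =
T[\zeta_1^Tv]$. Define a periodic symmetric form on $\Pi\cS$ by
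\[
v^TM(t)v = 2\sigma\mu_0(\zeta_1^Tv)\,T[\zeta_1^Tv].
\]
Its mean $\bar M$ is positive definite, because $\sigma{\rm
Re}\,T(jk\Omega) > 0$ for each $k$ and $\zeta_1$ is PE on $\cS$.

Put $\tilde z = \hat z-\Theta\delta_1$, so that $\dot{\tilde z} =
A_f\tilde z + O(\alpha)(|\tilde z|+|\delta_1|)$. With $A_f^TQ_f+Q_fA_f =
-I$, let
\[
U = \alpha\,\tilde z^TQ_f\tilde z + \delta_1^T\Big(\Gamma^{-1} +
\alpha^2\int_0^t(M-\bar M)d\tau\Big)\delta_1 .
\]
The integral is bounded, and
\[
\dot U \le -\alpha|\tilde z|^2 - \alpha^2\delta_1^T\bar M\delta_1 +
C\alpha^2|\tilde z|(|\tilde z|+|\delta_1|) + C\alpha^3|\delta_1|^2 .
\]
Since $\alpha^2|\tilde z||\delta_1| \le \alpha^{3/2}|\tilde z|^2 +
\alpha^{5/2}|\delta_1|^2$, both $U$ and $-\dot U$ are uniformly positive
definite for each small $\alpha$. So the point is attracting. \done

\medskip
The instability of the limit matters even if adaptation is never switched
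off.

\begin{cor}\label{C1}
Take the motion, of period $T_0$, and the point $q_0$ from Theorem
\ref{T2}(i). There is a nonempty open set $\mathcal{O}$ of initial states
with the following properties.

(i) From every state in $\mathcal{O}$, $e(t)$ decays exponentially and
$\theta(t)$ converges to a destabilizing parameter.

(ii) There are $c_0 > 0$ and a smooth maneuver which brings the leader to
rest during $[kT_0,kT_0+1]$, after which $\sup_{t \ge kT_0}|e(t)| \ge
c_0$. This holds for almost every state in $\mathcal{O}$ and all large
integers $k$.
\end{cor}
\pf Part (i) follows from Lemma \ref{L3} and the continuity of roots. For
(ii), replace $\phi(t)$ in (\ref{phi}) by $\beta(t-kT_0)\phi(t)$, where
the smooth function $\beta$ equals $1$ on $(-\infty,0]$ and $0$ on
$[1,\infty)$. Put $t_k = kT_0+1$. By (\ref{local}), $w(t_k) \to 0$ and
$q(t_k)-q(kT_0) \to 0$ as $k \to \infty$. After $t_k$ the system is
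autonomous, with
\[
\dot z = A_\theta z,\qquad |\dot\theta|+|\dot\rho| = O(|z|^2).
\]

Its equilibrium $(0,q_0)$ has a positive eigenvalue. By the center-stable
manifold theorem \cite[Theorem III.7]{s87}, the states whose forward
orbits remain in a small ball about $(0,q_0)$ lie on a $C^1$ submanifold
of positive codimension. Flow maps are local diffeomorphisms. So for
almost every initial state and every $k$, the solution leaves this ball
after $t_k$.

We shrink $\mathcal{O}$ so that, for large $k$, the state at $t_k$ lies in
the ball of half the radius. The matrix $A_{\bar\theta}$ is detectable
from $e$, by the proof of Lemma \ref{L1} with $\rho = 0$. Hence, inside a
small enough ball, $|z| \le C(|z(t_k)|+\sup_{t\ge t_k}|e|)$. Since
$A_{\bar\theta}$ has no imaginary eigenvalue, some indefinite quadratic
form in $z$ has derivative at least $|z|^2$ there. The change of
$(\theta,\rho)$ is therefore at most $C\int|z|^2dt \le C\sup|z|^2$. For
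large $k$, the solution can thus leave the ball only if $\sup_{t \ge
t_k}|e|$ exceeds a fixed $c_0$. \done

\subsection{Parameter Drift}
The motions in Theorem \ref{T2} are specially chosen. The next result
applies to every rich finite sum of sinusoids. We write ${\rm avg}$ for
the time average, and put
\[
J(\rho) = {\rm avg}\big[\mu\,(p_{n^*-1} - \sigma\rho g)\big].
\]

\begin{thm}\label{T3}
Consider any of the four designs with the law (\ref{law}). Let the motion
be rich, let $f_m$ be a finite sum of sinusoids, and let $d =
\alpha\cos\Omega t$. Let $\cK$ be a compact set of attracting points. If
$n^*$ is odd, suppose that $J$ is nonzero and of one sign on $\cK$. Then,
for each sufficiently large $\Omega$ and all sufficiently small $\alpha >
0$, every solution with $w(0) = 0$ and $q(0) \in \cK$ has $q(t) \notin
\cK$ at some time $t \le C\alpha^{-2}$.

Moreover, if $n^*$ is even or $J(\rho^*) \ne 0$, then for each
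sufficiently large $\Omega$ the solution starting from $z = 0$,
$(\theta,\rho) = q^*$ satisfies
\beq
\liminf_{\alpha \to 0^+}\ \sup_{t \ge 0}|\theta(t)-\theta^*| > 0 .
\label{drift}
\eeq
\end{thm}
Since $g$ is linear in $\Gamma$, the condition $J(\rho^*) \ne 0$ excludes
exactly one positive multiple of any given gain matrix.

\medskip
\pf Let $\nu_0$ be the vector with $\nu_0^T\omega = y-y_m$. It has
$X_{\nu_0} = k_pZ\Lambda_p$ and $Y_{\nu_0} = -N_m\Lambda_r$, so $\nu_0 \in
\cN$. The function $\ell = \nu_0^T\Gamma^{-1}\theta =
\nu_0^T\Gamma^{-1}\bar\theta$ satisfies
\beq
\dot\ell = -\sigma\,\epsilon\,\bar e/m^2,\qquad
\bar e := \nu_0^T\zeta = W_m[e].
\label{ell}
\eeq
We show that this product has a nonzero mean.

\head{Linear response} Fix $q \in \cK$, and drive (\ref{lin}) by $d =
e^{j\Omega t}$. Define real bounded functions by $w_1 = (b_d,0)$ and
$w_{i+1} = \cA w_i-\dot w_i$. The sum $e^{j\Omega t}\sum_{i=1}^N
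w_i(j\Omega)^{-i}$ solves the equation up to $O(\Omega^{-N})$. The
exponential stability of (\ref{lin}) is uniform on $\cK$. So the solution
with the same initial value differs from this sum by $O(\Omega^{-N})$,
uniformly in $t$ and $q$. We take $N = 2n^*+2$.

In such a series, a transfer function of relative degree $k$ raises the
order in $1/\Omega$ by $k$. Both $d$ and $\omega^{0T}\delta$ reach $e$
with relative degree $n^*$ and high frequency gain $k_p$. The signal
$\delta$ is one order smaller than $\epsilon = e+\rho\xi$, and $\xi =
\zeta^{0T}\delta - W_m[\omega^{0T}\delta]$. Hence, with $r =
k_p(j\Omega)^{-n^*}e^{j\Omega t}$ and a real constant $e_1 = e_1(q)$,
\begin{align*}
e &= r\Big(1+\frac{e_1}{j\Omega}+O(\Omega^{-2})\Big),\qquad
\xi = r\Big(-\frac{\sigma g}{j\Omega}+O(\Omega^{-2})\Big),\\
\bar e &= \frac{r}{(j\Omega)^{n^*}}
\Big(1+\frac{e_1-p_{n^*-1}}{j\Omega}+O(\Omega^{-2})\Big).
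\end{align*}

In the product $\mu\,{\rm Re}\,\epsilon\;{\rm Re}\,\bar e$, the terms
containing $e^{\pm2j\Omega t}$ have mean $O(\Omega^{-3n^*-2})$, by two
integrations by parts. The mean of the product is therefore
\beq
\frac{k_p^2}{2\Omega^{2n^*}}\,{\rm Re}\Big[\frac{{\rm avg}[\mu]}
{(j\Omega)^{n^*}} - \frac{J(\rho)}{(j\Omega)^{n^*+1}}\Big] +
O(\Omega^{-3n^*-2}).
\label{mean}
\eeq
The first term in brackets is real for even $n^*$, and the second for odd
$n^*$. Fix a large $\Omega$. Then the averages of the product over all
windows of some length $T_0$ have one sign and are bounded away from zero,
uniformly on $\cK$.

\head{Nonlinear system} Let $w_\Omega(t,q)$ be the real part of the linear
response above, and let $Q(t,q)$ be the standard Lyapunov matrix of
(\ref{lin}). Both are bounded and have bounded derivatives in $q$ near
$\cK$. By (\ref{local}), the difference $\hat w = w-\alpha
w_\Omega(t,q(t))$ satisfies
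\[
\dot{\hat w} = \cA(t,q(t))\hat w + O(|w|^2),\qquad \hat w(0) = O(\alpha).
\]
For small $\alpha$, and while $q(t) \in \cK$, the function $\hat w^TQ\hat
w$ gives $|\hat w| \le C\alpha(e^{-a_0t}+\alpha)$, and so $|\dot q| \le
C\alpha^2$. Thus $q$ is nearly constant on each window, and (\ref{ell})
yields
\beq
|\ell(t)-\ell(0)| \ge \alpha^2(c_0t-C).
\label{grow}
\eeq
Since $\ell$ is bounded on $\cK$, the first claim follows.

For the second, let $\cK$ be a small ball about $q^*$ in
$\cM\times\mathbb{R}$. Leaving it takes a time at least proportional to
$\alpha^{-2}$. Then (\ref{grow}) gives (\ref{drift}). \done

\section{A Split-Error Adaptive Law}
Every point of $\cM\times\mathbb{R}$ is an equilibrium of any law which is
at rest when $\epsilon \equiv 0$. Replacing the gradient law by least
squares, for example, does not remove these equilibria. However,
$\epsilon$ is the sum of two signals which can be computed separately.

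\subsection{Design}
\head{Estimation errors} Guided by (\ref{eta}), we define
\begin{align*}
\xi_p &= \theta_p^T\zeta_p-\bar u, & \epsilon_p &= y+\rho\xi_p,\\
\xi_r &= \theta_r^T\zeta_r, & \epsilon_r &= -y_m+\rho\xi_r .
\end{align*}
Then $\xi = \xi_p+\xi_r$, $\epsilon = \epsilon_p+\epsilon_r$, and
\beq
\epsilon_i = \rho^*\tilde\theta_i^T\zeta_i + \tilde\rho\xi_i + \eta_i,
\qquad i = p,r.
\label{split}
\eeq

\head{Adaptive parameter update laws} We keep the controller (\ref{u}),
all filters and the signal $m$, and replace (\ref{law}) by
\beq
\dot\theta = -\frac{\sigma\Gamma}{m^2}
\begin{bmatrix}\zeta_p\epsilon_p\\ \zeta_r\epsilon_r\end{bmatrix},\qquad
\dot\rho = -\frac{\gamma(\xi_p\epsilon_p+\xi_r\epsilon_r)}{m^2}.
\label{new}
\eeq

\subsection{Adaptive Control System Properties}
\begin{thm}\label{T4}
Consider any of the four designs with the law (\ref{new}) and any $\Gamma
> 0$, $\gamma > 0$.

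(i) If $d = 0$, then for every leader motion and initial state all signals
are bounded and $e(t) \to 0$.

(ii) Suppose that $y_m$ has at least $\max\{n_p+1,n_r\}$ spectral lines.
This number is $n+1$ for the design using $x$ and $x_m$, and $2n$
otherwise. Then, for every bounded set of initial states, there are $\bar
d, C, a_0 > 0$ such that $\|d\|_\infty \le \bar d$ implies
\beq
|z(t)| + |\theta(t)-\theta^*| + |\rho(t)-\rho^*| \le
Ce^{-a_0t} + C\|d\|_\infty,\qquad t \ge 0 .
\label{iss}
\eeq
\end{thm}
\pf We prove tracking, then convergence, and then the estimate
(\ref{iss}).

\head{Tracking} By (\ref{split}), the function (\ref{V}) satisfies
\beq
\dot V = -\frac{2}{m^2}\sum_{i=p,r}\epsilon_i(\epsilon_i-\eta_i) \le
\frac{1}{m^2}\sum_{i=p,r}(\eta_i^2-\epsilon_i^2).
\label{Vnew}
\eeq
So $\theta$ and $\rho$ are bounded and $\epsilon_i/m \in L^2$. Since
$|\xi_i| \le (1+|\theta|)m$, all of (\ref{prop}) holds. Lemma \ref{L1}
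proves (i).

\head{Convergence for $d = 0$} For constant vectors $v$ and scalars $v_0$,
\[
v^T\zeta_p^0 + v_0\bar u^0 = (X_v+v_0\Lambda_pP)N_m\Lambda_r[\phi],\qquad
v^T\zeta_r^0 = k_pZ\Lambda_pY_v[\phi].
\]
The polynomial $X_v+v_0\Lambda_pP$ has degree at most $n_p$, and is zero
only if $(v,v_0) = 0$. The polynomial $Y_v$ has degree less than $n_r$,
and is zero only if $v = 0$. The other factors do not vanish at the lines
of $y_m$. So Lemma \ref{L2} applies to $(\zeta_p^0,\bar u^0)$ and to
$\zeta_r^0$, each on its whole space. Now
\[
\epsilon_p-\eta_p = (\rho\theta_p-\rho^*\theta_p^*)^T\zeta_p -
\tilde\rho\,\bar u,\qquad
\epsilon_r-\eta_r = (\rho\theta_r-\rho^*\theta_r^*)^T\zeta_r
\]
are in $L^2$. By Lemma \ref{L1}, they remain so when $\zeta$ and $\bar u$
are replaced by the ideal signals. Lemma \ref{L2} gives $\rho \to \rho^*$
and $\rho\theta \to \rho^*\theta^*$. Hence $\theta \to \theta^*$, and $z
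\to 0$ by (\ref{z}).

\head{Exponential rate and robustness} Linearize at $z = 0$,
$(\theta,\rho) = q^*$. For $v = (\tilde\theta,\tilde\rho)$ we obtain
\[
\dot v = -\mu\,{\rm diag}\{\Gamma/|k_p|,\gamma\}\sum_{i=p,r}
\psi_i(\psi_i^Tv+\eta_i),
\]
where
\[
\psi_p^Tv = (\rho^*\tilde\theta_p+\tilde\rho\theta_p^*)^T\zeta_p^0 -
\tilde\rho\,\bar u^0,\qquad
\psi_r^Tv = (\rho^*\tilde\theta_r+\tilde\rho\theta_r^*)^T\zeta_r^0 .
\]
The map $v \mapsto (\rho^*\tilde\theta+\tilde\rho\theta^*,\tilde\rho)$ is
invertible, so the matrix $[\psi_p,\psi_r]$ is PE. The signals $\eta_i$
decay independently of $v$, and $A_{\theta^*}$ is stable. The
linearization is therefore uniformly exponentially stable.

The remainder is quadratic, uniformly in $t$, and $d$ enters additively. A
quadratic Lyapunov function then gives (\ref{iss}), for small
$\|d\|_\infty$, from any time at which the state lies in a fixed small
ball. For $d = 0$, every solution enters this ball. By continuous
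dependence, so do the solutions with nearby initial states and small
$\|d\|_\infty$. A finite cover of the closure of the given bounded set
completes the proof. \done

\begin{rem}\rm
The full vector $\zeta$ is still not PE under (\ref{new}). The law works
because each of its two parts is PE and is paired with its own error. The
bursts of Corollary \ref{C1} also disappear. By (\ref{Vnew}), once $V$ and
the transients $\eta_i$ are small, $V$ stays small for every later motion
of the leader. \hspace*{\fill}$\Box$
\end{rem}

\section{Illustrative Examples}
Both examples are calculations from (\ref{chi}), not simulations.

\head{Two identical stable systems} Let $\dot y = -y+u$ and $\dot y_m =
-y_m+u_m$, with $P_m = s+1$, $\omega = (y,y_m,u_m)$ and $\Gamma = 5I$. The
nominal control is $u = u_m$, and $\cM$ consists of the controls $u =
ke+u_m$. For $k = 3/2$, the closed-loop pole is $+1/2$. At the constant
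motion $y_m = u_m = 1$, with $\rho = \rho^* = 1$, we have $g = h = \kappa
= 15/4$ and
\[
\chi = s^3 + 4.25s^2 + 1.375s + 3.75 .
\]
This is stable, since $4.25 \times 1.375 > 3.75$. After small fast
sinusoids are added to $u_m$, an open set of initial states therefore
leads to controllers which give this stable plant a pole near $+1/2$.

\head{The aircraft of \cite{t24a}} In that study $n = 4$, $n^* = 2$, the
two systems are identical, and the output-based design is used with
$\Lambda_e = \Lambda$. Hence $\Delta = Z\Lambda$ and $n_0 = n_p = 7$. At
most 8 of the 15 parameter directions can be excited, and all seven roots
of $F_\theta$ are arbitrary on $\cM$.

The study uses $P_m = (s+1)^2$ and $\Gamma = 5I$, and has $|k_p| \approx
0.023$. So $h = 0.1$ is attainable with $\rho = \rho^*$. For $R =
\Delta(s-0.001)(s+10)$,
\[
\chi/\Delta = s^5 + 12.099s^4 + 22.1879s^3 + 12.0778s^2 + 0.188s + 0.1 .
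\]
The first column of its Routh array is approximately $1$, $12.10$,
$21.19$, $11.98$, $0.0028$, $0.1$, so it is stable. The unstable pole of
this limit is slow. For large enough $\Gamma$, Theorem \ref{T2}(ii) allows
six of the seven poles to be prescribed anywhere, in conjugate pairs.
Since $n^*$ is even, (\ref{drift}) holds for every $\Gamma$. With the law
(\ref{new}), four sinusoids of distinct nonzero frequencies in $y_m$
identify all 15 parameters and $k_p$.

\section{Concluding Remarks}
Estimating the reference system through the tracking error preserves
asymptotic tracking, but leaves at least $n^*$ closed-loop poles
undetermined for every leader motion. We have shown that these poles can
settle in the right half plane from open sets of initial states, and that
arbitrarily small disturbances can make the estimates drift. Using the two
parts of the estimation error separately removes both effects, with the
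same number of spectral lines as in traditional MRAC.

Three questions remain open. Theorem \ref{T2} uses motions close to a
constant, and we have not characterized all motions which admit attracting
destabilizing limits. For $n^* \ge 2$, we do not know whether every point
of $\cM$ can be made attracting. Theorem \ref{T3} does not describe what
happens after the estimate leaves the set of attracting points.

\end{document}
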